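# Accurate Estimates of the Overtraining Probability for Symmetric and Locally Symmetric Sets of Algorithms in Time Linear in the Number of Orbits

Claude

*Autonomous unpublished manuscript*

**Abstract**—Frei's formula writes the overtraining probability of randomized empirical risk minimization as a sum over orbits of algorithms, but every term remains an average over all decompositions of the sample. We give a formula that is evaluated exactly, for any group of symmetries, in time linear in the number of orbits of subsamples, up to a polynomial factor. The result is extended to sets assembled from symmetric blocks, which need have no global symmetry. If the blocks have $N$ orbits in total and are joined by a scheme of width $w$, then $b$ significant bits of the probability are found in time $N(L+b)^{O(w)}$, where $L$ is the length of the sample. In particular, the exact value is found in polynomial time for every set of Vapnik–Chervonenkis dimension one and for every product of such sets. Lower bounds are proved for the dependence on both $N$ and $w$.

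**Keywords**—overtraining probability, empirical risk minimization, randomized learning method, group of symmetries, group orbit, bundle of algorithms, computational complexity.

## 1. INTRODUCTION

An algorithm selected for making few errors on a learning sample may make many more on a control sample. The combinatorial theory of overtraining asks how often this happens when a fixed general sample is divided into these two parts in all possible ways. The answer depends on the whole matrix of errors. In the following table, a unity marks an error of an algorithm on an object.

$$\begin{array}{c|cccc}
 & a_1&a_2&a_3&a_4\\ \hline
x_1&1&0&0&1\\
x_2&1&1&0&0\\
x_3&0&1&1&0\\
x_4&0&0&1&1
\end{array}$$

The learning sample $\{x_1,x_2\}$ selects $a_3$, which errs on both control objects. On the learning sample $\{x_1,x_3\}$ all four algorithms tie, and none is overtrained. By symmetry, every learning sample of length two behaves like one of these. We ask how much work such an argument saves in general.

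Exact formulas for layers and intervals of the Boolean cube, chains, and multidimensional grids were found by Vorontsov [1] and Botov [2]. For the method that breaks ties at random, Frei [3, Theorem 4] proved a general formula, (2) below, with one term for each orbit of algorithms. He evaluated it for a layer, the cube, and a bundle of monotonic chains of equal length. Tolstikhin and Frei [4, 5] later used orbits of decompositions as well and treated Hamming balls, their layers, and grids. In these works the minimizers of the empirical risk are counted by a separate argument for each family. Ishkina [6] (see also [7]) gave a polynomial procedure for the chains generated by one-dimensional threshold rules.

In this work, we replace the separate counting arguments by one formula. It is valid for every set invariant under any permutation group and has an explicit bound on its cost (Theorem 1). The main result, Theorem 2, requires symmetry only inside blocks of objects. Section 3 shows that it covers all the model sets of [3] and the chains of [6], as well as arbitrary trees of algorithms and several exponentially large families. Section 4 shows in what sense its bounds cannot be improved.

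### 1.1. Definitions

The general sample $\mathbb X$ has $L$ objects. We identify an *algorithm* with the set $a\subseteq\mathbb X$ of objects on which it errs. Let $A\subseteq2^{\mathbb X}$ be a nonempty set of algorithms. The *learning sample* $X$ is uniformly distributed over the $C_L^l$ subsets of size $l$, where $1\le l<L$, and $\mathbf E$ denotes the average over $X$. The *control sample* $\bar X=\mathbb X\setminus X$ has size $k=L-l$.

The *deviation* of an algorithm is

$$\delta(a,X)=\Delta(|a|,|a\cap X|),\qquad \Delta(m,s)=\frac{m-s}{k}-\frac sl .$$

The algorithm is *overtrained* if $\delta(a,X)\ge\varepsilon$, where $\varepsilon\in(0,1]$. Deviations are multiples of $1/(kl)$, so we assume the same of $\varepsilon$. Square brackets denote the indicator of a statement.

### 1.2. Learning Methods and Overtraining Probability

Let $A(X)$ be the set of $a\in A$ minimizing $|a\cap X|$. *Randomized empirical risk minimization* $\mu$ chooses uniformly from $A(X)$. Its *overtraining probability* is

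$$Q_\mu(\varepsilon,A)=\mathbf E\,\frac1{|A(X)|}\sum_{a\in A(X)}[\delta(a,X)\ge\varepsilon].\tag{1}$$

A nonzero value of (1) is at least $1/(C_L^l|A|)\ge4^{-L}$. The *pessimistic* and *optimistic* methods choose from $A(X)$ an algorithm with the largest and the smallest $|a|$, respectively. We denote their overtraining probabilities by $Q_p$ and $Q_o$.

Let $\Omega(A)$ be the set of orbits of $A$ under the permutations of $\mathbb X$ that preserve $A$, and let $a_\omega\in\omega$. Frei's formula is

$$Q_\mu(\varepsilon,A)=\sum_{\omega\in\Omega(A)}|\omega|\,\mathbf E\,\frac{[a_\omega\in A(X)]}{|A(X)|}\,[\delta(a_\omega,X)\ge\varepsilon].\tag{2}$$

All procedures below are deterministic, and their time includes the bit cost of arithmetic. A group is given by at most $L^2$ generators. An invariant set is given either by one representative of each of its orbits or by a membership test taking time $L^{O(1)}$.

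## 2. GLOBAL AND LOCAL SYMMETRY OF SETS OF ALGORITHMS

### 2.1. Orbits of Subsamples

For a permutation group $G$, let $N(G)$ be the number of its orbits on all subsets of its domain. Babai, Beals, and Takácsi-Nagy [8] used this number to measure the complexity of invariant Boolean functions. We write $G_T$ for the stabilizer of a subset $T$.

The following operations on a permutation group take polynomial time [9]: finding its order, its orbits on points, an element carrying a point to another point of the same orbit, and generators of a point stabilizer; and reducing a list of generators to at most $L^2$ elements. The next lemma is a version of Schmalz's ladder method [10]. We prove it because we need the time bound.

**Lemma 1.** *In time $N(G)L^{O(1)}$ one can list a representative, its stabilizer, and the orbit size for each orbit of $G$ on $2^{\mathbb X}$. After that, any subset can be recognized in time $L^{O(1)}$; i.e., an element of $G$ carrying it to its representative can be found.*

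**Proof.** We proceed by the size of the subsets, starting with $\varnothing$. Suppose size $j$ has been treated.

A *flag* is a pair $(T,x)$ with $|T|=j+1$ and $x\in T$. Given a flag, find $g\in G$ carrying $T\setminus\{x\}$ to its representative $R$. Then find $h\in G_R$ carrying $gx$ to the lowest-numbered object $u$ of its $G_R$-orbit. Call $(R,u)$ the *normal form* of the flag. The element $hg$ carries $(T,x)$ to $(R\cup\{u\},u)$.

Two flags lie in one orbit exactly when their normal forms agree. Indeed, an element carrying $(R\cup\{u\},u)$ to $(R'\cup\{u'\},u')$ carries $R$ to $R'$. Hence $R=R'$, the element lies in $G_R$, and $u=u'$.

List all normal forms; there are at most $L$ for each $R$. Take an unmarked form $(R,u)$ and declare $T=R\cup\{u\}$ a representative. For each $x\in T$, find the normal form $(R_x,u_x)$ of $(T,x)$ and the corresponding element $g_x$. Mark this form and store $g_x^{-1}$ with it. This marks exactly the forms $(R',u')$ for which $R'\cup\{u'\}$ lies in the orbit of $T$. Repeating until all forms are marked gives one representative per orbit.

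The group $G_T$ is generated by the stabilizer of $u$ in $G_R$ and those $g_x$ for which $(R_x,u_x)=(R,u)$. All these elements preserve $T$. Conversely, if $\gamma\in G_T$ and $x=\gamma^{-1}u$, then $(T,x)$ has normal form $(R,u)$, and $\gamma g_x^{-1}$ fixes both $R$ and $u$. We reduce the list of generators and compute the orbit size $|G|/|G_T|$.

To recognize a subset of size $j+1$, normalize any one of its flags and apply the stored element. This uses just one recognition at size $j$, a search in a sorted table, and polynomial additional work. Thus recognition takes polynomial time at every size, and the construction takes polynomial time per orbit. The lemma is proved.

### 2.2. Overtraining Probability for an Arbitrary Group

**Definition 1.** The *profile* of a set of algorithms $F$ on a subsample $T$ is the polynomial

$$W_F(T;y,z)=\sum_{a\in F}y^{|a|}z^{|a\cap T|}.$$

On functions $f$ of a subsample, define the operators

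$$(\partial f)(T)=\sum_{x\notin T}f(T\cup\{x\}),\qquad(\partial^*f)(T)=\sum_{x\in T}f(T\setminus\{x\}),\qquad(\Lambda_tf)(T)=t^{|T|}f(T).$$

They commute with permutations of the objects. On $G$-invariant functions they are therefore matrices of order $N(G)$ with at most $L$ nonzero entries per row.

Identity (3) below is a generating-function form of the intersection transform of Björklund, Husfeldt, Kaski, and Koivisto [11]. Their procedure treats the objects one at a time, which does not preserve invariance. We use instead the operators $\partial$ and $\partial^*$, familiar from quotients of the Boolean lattice [12]. Summation over orbits of decompositions, as in (4), follows [4, 5].

**Theorem 1.** *Let $A$ be invariant under $G$, and let $\mathbf 1_A$ be its indicator. Then*

$$W_A=e^{\partial^*}\Lambda_{z-1}\,e^{\partial}\Lambda_y\mathbf 1_A .\tag{3}$$

*For an orbit $\tau$ of learning samples, let $c_\tau(m,s)$ be the coefficient of $y^mz^s$ in the value of (3) on $\tau$, and let $s_\tau$ be the least $s$ with a nonzero coefficient. Then*

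$$Q_\mu(\varepsilon,A)=\frac1{C_L^l}\sum_\tau|\tau|\,\frac{\sum_mc_\tau(m,s_\tau)\,[\Delta(m,s_\tau)\ge\varepsilon]}{\sum_mc_\tau(m,s_\tau)} .\tag{4}$$

*The profiles on all orbits, and the exact values of (4) for all $l$ and $\varepsilon$, can be computed in time $N(G)L^{O(1)}$.*

**Proof.** A set of $j$ objects can be added or removed in $j!$ orders. Hence

$$(e^\partial f)(T)=\sum_{S\supseteq T}f(S),\qquad(e^{\partial^*}f)(T)=\sum_{S\subseteq T}f(S),$$

and both exponential series stop at the $L$th power. The right side of (3) at $T$ equals

$$\sum_{S\subseteq T}(z-1)^{|S|}\sum_{a\in A,\ a\supseteq S}y^{|a|}=\sum_{a\in A}y^{|a|}\sum_{S\subseteq a\cap T}(z-1)^{|S|}=W_A(T;y,z).$$

For $X\in\tau$, the number $c_\tau(m,s_\tau)$ counts the algorithms of $A(X)$ with $m$ errors. Thus (4) follows from (1).

By Lemma 1, we obtain the matrices of $\partial$ and $\partial^*$ by recognizing the $L$ neighbors of every representative. We also obtain $\mathbf 1_A$ as a vector indexed by orbits. Evaluating (3) takes $2L$ multiplications of these sparse matrices by vectors. The entries of the vectors are polynomials with $O(L^2)$ coefficients of $O(L\log L)$ bits.

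Finally, (4) has at most $N(G)\le2^L$ terms, each a fraction of $O(L)$ bits. Adding them along a balanced binary tree with fast integer multiplication takes time $N(G)L^{O(1)}$. There are $O(L^3)$ pairs $(l,\varepsilon)$. The theorem is proved.

**Example.** The table in the Introduction is invariant under the symmetries of a square with vertices $x_1,\dots,x_4$. On the empty set, a vertex, a side, and a diagonal, $e^\partial\Lambda_y\mathbf 1_A$ equals $4y^2$, $2y^2$, $y^2$, and $0$. By (3), the profile is $y^2(1+z)^2$ on the four sides and $4y^2z$ on the two diagonals. For $l=2$, formula (4) gives $Q_\mu=2/3$ for every $\varepsilon$.

### 2.3. Locally Symmetric Sets

The number $N(G)$ can be exponential even for a bundle of long chains. We therefore allow each block of objects to have its own group. For sets of algorithms $F'$ and $F''$ on disjoint subsamples, put $F'\times F''=\{a'\cup a'':a'\in F',\ a''\in F''\}$.

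**Definition 2.** A *scheme of width $w$* for $A$ is a rooted binary tree whose leaves are the nonempty blocks of a partition of $\mathbb X$. Let $U_v$ be the union of the blocks below a node $v$. Each node carries sets $A_{v,1},\dots,A_{v,w}\subseteq2^{U_v}$, possibly empty or overlapping, subject to three conditions:

(a) at a leaf, these sets are invariant under a permutation group $G_v$ of $U_v$;

(b) at a node with children $v'$ and $v''$, each set is a disjoint union

$$A_{v,c}=\bigsqcup_{(i,j)\in R_{v,c}}A_{v',i}\times A_{v'',j};\tag{5}$$

(c) the first set at the root is $A$.

The *size* of the scheme is $N=\sum_vN(G_v)$, the sum being over the leaves. A scheme is specified by the tree, the lists $R_{v,c}$, and the groups and sets at the leaves.

A $G$-invariant set has a one-node scheme of width $1$ and size $N(G)$. At the other extreme, a scheme with one-object blocks has size $2L$. Such schemes are the structured deterministic decomposable circuits of [13], with the width studied in [14].

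For $\xi,\eta\in\mathbb R^w$, put $\Phi_v(\xi,\eta)_c=\sum_{(i,j)\in R_{v,c}}\xi_i\eta_j$. Profiles add over disjoint unions and multiply over products. Hence the vector of profiles at $v$ on $T$ is obtained by applying $\Phi_v$ to the vectors at its children on $T\cap U_{v'}$ and $T\cap U_{v''}$.

### 2.4. Theorem on Locally Symmetric Sets

A scheme lets us count the minimizers for one learning sample. The difficulty is to average over all samples, because the denominator in (1) may take exponentially many values.

We sort the subsamples into classes by coarse rounding and keep exact moments within each class. Rounding is standard in deterministic approximate counting (see, e.g., [15]), but by itself it needs time polynomial in $2^b$ to give $b$ bits. Keeping moments for each cell is an idea from the fast multipole method [16]. It works here because $\Phi_v$ is bilinear: moments of a given degree at a node depend only on moments of the same degree at its children.

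Fix positive rationals $y_0,z_0$. Consider the method that chooses $a\in A$ with probability proportional to the *weight* $y_0^{|a|}z_0^{|a\cap X|}$, and denote its overtraining probability by $Q_*$.

**Lemma 2.** *Let $A$ be given by a scheme of width $w$ and size $N$. Let $B,b\ge1$ be integers, and let the numerators and denominators of $y_0,z_0$ be at most $2^B$. In time $N(L+B+b)^{O(w)}$ one can find a rational $\widehat Q_*$ with $(1-2^{-b})Q_*\le\widehat Q_*\le Q_*$.*

**Proof.** For $T\subseteq U_v$, let $Z_v(T)$ be the vector with coordinates $W_{A_{v,c}}(T;y_0,z_0)$, $c=1,\dots,w$. Its nonzero coordinates lie between $2^{-2BL}$ and $2^{(2B+1)L}$. At an inner node, writing $T'=T\cap U_{v'}$ and $T''=T\cap U_{v''}$, we have

$$Z_v(T)=\Phi_v\bigl(Z_{v'}(T'),Z_{v''}(T'')\bigr).\tag{6}$$

*Step 1: labels.* Let $\langle t\rangle$ be the result of rounding $t\ge0$ upward to $\lceil\log_2L\rceil+3$ significant binary digits. Then $t\le\langle t\rangle\le(1+\frac1{4L})t$. Vectors are rounded coordinatewise. Define the *label* of $T$ by

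$$\zeta_v(T)=\langle Z_v(T)\rangle\ \text{ at a leaf},\qquad\zeta_v(T)=\bigl\langle\Phi_v(\zeta_{v'}(T'),\zeta_{v''}(T''))\bigr\rangle\ \text{ at an inner node}.$$

Let $n_v<2L$ be the number of nodes in the subtree of $v$, so that $n_v=n_{v'}+n_{v''}+1$. Since $\Phi_v$ is bilinear with nonnegative coefficients, induction gives, coordinatewise,

$$Z_v(T)\le\zeta_v(T)\le\Bigl(1+\frac1{4L}\Bigr)^{n_v}Z_v(T)\le2Z_v(T).\tag{7}$$

There are $O(L)$ rounded numbers between consecutive powers of two. Each coordinate of a label therefore takes $O(BL^2)$ values.

*Step 2: moments.* For a multi-index $\alpha\in\mathbb Z_{\ge0}^w$, write $\xi^\alpha=\prod_c\xi_c^{\alpha_c}$, with $0^0=1$, and $|\alpha|=\sum_c\alpha_c$. For $|\alpha|<b$, define the following polynomials in the formal variables $y,z$:

$$M_v(t,\zeta,\alpha,c)=\sum_{\substack{T\subseteq U_v,\ |T|=t\\ \zeta_v(T)=\zeta}}Z_v(T)^\alpha\,W_{A_{v,c}}(T;y,z).$$

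There are $(L+B+b)^{O(w)}$ of them at each node.

At a leaf, the label and the summand are constant on the orbits of $G_v$. Lemma 1 and Theorem 1 supply the orbit sizes and the profiles, so all $M_v$ are found in time $N(G_v)(L+B+b)^{O(w)}$.

At an inner node, expand

$$\Phi_v(\xi,\eta)^\alpha=\sum_{|\alpha'|=|\alpha''|=|\alpha|}\kappa(\alpha,\alpha',\alpha'')\,\xi^{\alpha'}\eta^{\alpha''}.$$

The expansion is found by successive multiplication. It has at most $b^{2w}$ terms, with integer coefficients at most $w^{2b}$. The subsets $T$ correspond bijectively to the pairs $(T',T'')$, and the label of $T$ is determined by the labels of $T'$ and $T''$. Hence (5) and (6) give the exact recurrence

$$M_v(t,\zeta,\alpha,c)=\sum\kappa(\alpha,\alpha',\alpha'')\,M_{v'}(t',\zeta',\alpha',i)\,M_{v''}(t'',\zeta'',\alpha'',j).\tag{8}$$

The sum is over all indices satisfying

$$t'+t''=t,\qquad\langle\Phi_v(\zeta',\zeta'')\rangle=\zeta,\qquad|\alpha'|=|\alpha''|=|\alpha|,\qquad(i,j)\in R_{v,c}.$$

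Each $M_v$ has at most $(L+1)^2$ coefficients, none exceeding $4^L2^{(2B+1)Lb}$. If $D$ is the product of the denominators of $y_0$ and $z_0$, then $D^{Lb}$ is a common denominator of these coefficients. Thus all numbers have polynomial length, and an inner node takes time $(L+B+b)^{O(w)}$.

*Step 3: the root.* Let $r$ be the root, and put $Z(X)=W_A(X;y_0,z_0)>0$. Define a linear functional on polynomials by

$$\mathcal J(y^mz^s)=y_0^mz_0^s\,[\Delta(m,s)\ge\varepsilon].$$

Then $Q_*=\mathbf E\bigl(\mathcal JW_A(X)/Z(X)\bigr)$. Let $\zeta_1$ be the first coordinate of $\zeta_r(X)$. By (7), the number $\rho(X)=1-Z(X)/\zeta_1$ lies in $[0,1/2]$. The binomial theorem gives

$$\frac{1-\rho(X)^b}{Z(X)}=\sum_{j=0}^{b-1}(-1)^jC_b^{j+1}\frac{Z(X)^j}{\zeta_1^{j+1}} .$$

Summing over the labels that occur at the root, put

$$\widehat Q_*=\frac1{C_L^l}\sum_\zeta\sum_{j=0}^{b-1}\frac{(-1)^jC_b^{j+1}}{\zeta_1^{j+1}}\ \mathcal JM_r\bigl(l,\zeta,(j,0,\dots,0),1\bigr).\tag{9}$$

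This number is computed within the stated time and equals

$$\mathbf E\,\bigl(1-\rho(X)^b\bigr)\frac{\mathcal JW_A(X)}{Z(X)}.$$

Since $\mathcal JW_A(X)\ge0$ and $0\le\rho(X)^b\le2^{-b}$, the lemma is proved.

**Theorem 2.** *Let $A$ be given by a scheme of width $w$ and size $N$. For any $l$ and $\varepsilon$, the following hold.*

(i) *For every integer $b\ge1$, a rational $\widehat Q$ with $|\widehat Q-Q_\mu|\le2^{-b}Q_\mu$ can be found in time $N(L+b)^{O(w)}$.*

(ii) *Given a positive integer $K$ divisible by all the numbers $|A(X)|$, the exact value of $Q_\mu$ can be found in time $N(L+\log K)^{O(w)}$. In particular, time $N(L+|A|)^{O(w)}$ always suffices.*

(iii) *The exact values of $Q_p$ and $Q_o$ can be found in time $NL^{O(w)}$.*

**Proof.** We first find each of the three probabilities with absolute error at most $2^{-d}$ in time $N(L+d)^{O(w)}$. Put $h=L+d+1$ and $z_0=2^{-h(L+1)}$. Take $y_0=1$ for the randomized method, $y_0=2^h$ for the pessimistic method, and $y_0=2^{-h}$ for the optimistic method.

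Fix $X$. In each case, the algorithms that the method may choose have a common weight, and any other algorithm has at most $2^{-h}$ times that weight. Indeed, one extra learning error multiplies the weight by $2^{-h(L+1)}$, while the factor $y_0^{|a|}$ can recover at most $2^{hL}$. Among the minimizers, a less preferred value of $|a|$ multiplies the weight by at most $2^{-h}$.

The other algorithms thus have total probability at most $2^{L-h}=2^{-d-1}$. Conditionally on avoiding them, the choice is uniform among the permitted algorithms. In the pessimistic and optimistic cases these all have the same deviation. So $Q_*$ differs from the required probability by at most $2^{-d-1}$, and we apply Lemma 2 with $B=h(L+1)$ and precision $d+1$.

For (i), take $d=2L+b+2$ and replace the answer by zero if it is below $4^{-L}/2$. This is correct because $Q_\mu$ is either zero or at least $4^{-L}$.

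For (ii), $C_L^lKQ_\mu$ is an integer by (1). It is recovered by rounding when $d=L+\lceil\log_2K\rceil+2$. We can always take $K=|A|!$, where $|A|$ is computed from the profiles at $y=z=1$.

For (iii), $C_L^lQ_p$ and $C_L^lQ_o$ are integers, and $d=L+2$ suffices. The theorem is proved.

## 3. ACCURATE ESTIMATES FOR PARTICULAR SETS OF ALGORITHMS

In the schemes below, $A$ is sometimes a disjoint union of several sets at the root. Merging them gives condition (c) of Definition 2.

### 3.1. Sets with Few Orbits

Suppose membership in $A$ depends only on the numbers of errors in $r$ fixed parts of the sample, of sizes $L_1,\dots,L_r$. The group of permutations within the parts has $N(G)=\prod_i(L_i+1)$. This covers the layer and the cube ($r=1$), Hamming balls and their layers ($r=2$), and intervals of the cube ($r=3$).

Now let the sample consist of $p$ cells of $d$ objects each. Let $G$ permute the cells and the objects within each cell. An orbit of subsamples is a multiset of $p$ numbers from $\{0,\dots,d\}$, so Theorem 1 gives the following.

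**Corollary 1.** *For every set $A$ invariant under this group, $Q_\mu$ can be found exactly in time $C_{p+d}^{\,d}L^{O(1)}$.*

This is polynomial if either $p$ or $d$ is fixed. For $p=d$ it is at most $4^{\sqrt L}L^{O(1)}$, although the numbers of algorithms and of decompositions may both be $2^{L-o(L)}$.

### 3.2. Bundle of Arbitrary Symmetric Sets

Let $\mathbb X=U_1\sqcup\dots\sqcup U_p$. Let $F_i\subseteq2^{U_i}$ be invariant under a group $G_i$ that fixes an algorithm $e_i\in F_i$. The *bundle* of these sets consists of all $a$ such that $a\cap U_i\in F_i$ for every $i$ and $a\cap U_i\ne e_i$ for at most one $i$. The branches need not be alike.

**Corollary 2.** *For a bundle, $Q_\mu$ can be found with relative error $2^{-b}$ in time $(L+b)^{O(1)}\sum_iN(G_i)$.*

**Proof.** Take any binary tree on the blocks. At the $i$th leaf put $E=\{e_i\}$ and $P=F_i\setminus\{e_i\}$. At inner nodes put

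$$E=E'\times E'',\qquad P=(P'\times E'')\sqcup(E'\times P'').\tag{10}$$

At the root, $A=E\sqcup P$. The scheme has width $2$, and Theorem 2(i) applies.

For example, the time is polynomial for a bundle of any number of Hamming balls with centers $e_i$ and arbitrary radii.

### 3.3. Sets of Dimension One and Their Products

A set $A$ has *Vapnik–Chervonenkis dimension at most one* if no pair of objects exhibits all four patterns of errors. This holds whenever the algorithms are the vertices of a tree and each object changes its value along at most one edge. Bundles of monotonic chains [3, Theorem 8] and the chains of [6] are of this kind. We require neither monotonicity nor any restriction on the branching.

**Corollary 3.** *Given the error matrix of a set of dimension at most one, $Q_\mu$, $Q_p$, and $Q_o$ can be found exactly in time $L^{O(1)}$. The same holds for a product of any number of such sets on disjoint subsamples, given the matrices of the factors.*

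**Proof.** We use the known tree representation of such sets (see [17]). Fix $a_0\in A$, and let $S_x$ be the set of algorithms that differ from $a_0$ on $x$. Any two sets $S_x,S_u$ are nested or disjoint, since otherwise all four patterns would occur on $x,u$.

Among objects with nonempty sets, call $x$ an ancestor of $u$ if $S_x\supsetneq S_u$, or if $S_x=S_u$ and $x$ has the lower number. This defines a forest, to which we add the other objects as isolated vertices. For $a\ne a_0$, the symmetric difference $a\triangle a_0=\{x:a\in S_x\}$ is a chain closed under taking ancestors. It is therefore a path from a root to a vertex, and we mark that vertex. In particular, $|A|\le L+1$.

Build the forest from single vertices by taking unions of forests and by placing a new root above a forest. For an intermediate forest on a set $U$, put $E=\{a_0\cap U\}$. Let $P$ consist of the sets $(a_0\cap U)\triangle\pi$, where $\pi$ is a path from a root of this forest to a marked vertex.

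A single vertex is a leaf of the scheme. A union obeys (10). For a new root $x$, use a one-object block with the sets $H_0=\{a_0\cap\{x\}\}$ and $H_1=\{\{x\}\setminus a_0\}$. The new $E$ is $H_0\times E$. The new $P$ is $H_1\times P$, together with $H_1\times E$ if $x$ is marked. At the end $A=E\sqcup P$. The scheme has width $2$ and size $2L$, and Theorem 2(ii), (iii) applies.

For a product, join the schemes of the factors by nodes that multiply their first sets. The width remains $2$. The set $A(X)$ is the product of the sets of minimizers in the factors, so we can take $K=((L+1)!)^L$. The corollary is proved.

In particular, for a grid that is a product of $h$ monotonic or unimodal chains, the exponent of $L$ does not depend on $h$.

The corollary does not extend to dimension two unless every problem in #P is solvable in polynomial time. Let $A$ be the edge set of a graph on $\mathbb X$, so that its dimension is at most two. For $k\ge2$ and $\varepsilon=2/k$, overtraining occurs exactly when $\bar X$ contains an edge. Thus $C_L^l(1-Q_\mu)$ is the number of independent sets of size $k$, and counting the independent sets of a graph is #P-hard [18].

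### 3.4. Prunings of a Decision Tree

Fix a binary decision tree with a class label $0$ or $1$ at every vertex and at least one object in every leaf. A *pruning* replaces some subtrees by their roots. The true classes of the objects are arbitrary. Let $A$ consist of the distinct error sets of the prunings; it may be exponentially large.

**Corollary 4.** *For this set, $Q_\mu$ can be found with relative error $2^{-b}$ in time $(L+b)^{O(1)}$, and $Q_p,Q_o$ can be found exactly in time $L^{O(1)}$.*

**Proof.** Use the decision tree as the tree of the scheme. The set $F_v$ of classifications of $U_v$ obtainable by pruning below $v$ consists of the constant given by the label of $v$ and, at an inner node, the members of $F_{v'}\times F_{v''}$.

Keep three sets at $v$: the constant $0$, the constant $1$, and the nonconstant members of $F_v$, each classification being replaced by its error set. Then $F_v$ is a union of some of these three sets, and which ones is determined recursively. Each of the three is a disjoint union of products as in (5). At a leaf, take the group of permutations that preserve the true classes. The width is $3$ and the size is at most $\sum_v(|U_v|+1)^2\le4L^2$, so Theorem 2 applies.

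## 4. SHARPNESS OF THE ESTIMATES

### 4.1. The Number of Orbits

When $A$ is given by a membership test, the factor $N(G)$ is necessary, up to a factor $L+1$, for every group and every length of the learning sample.

**Theorem 3.** *Fix any $G$, any $l$, and $\varepsilon\le1/2$. A deterministic procedure that accesses a $G$-invariant set $A$ only by membership queries and decides whether $Q_\mu(\varepsilon,A)>0$ makes at least $N(G)/(L+1)$ queries in the worst case.*

**Proof.** By the Livingstone–Wagner theorem [19], the number of orbits on subsets of size $j$ is nondecreasing for $j\le L/2$. Taking complements, we see that there are at least $N(G)/(L+1)$ orbits on subsets of size $m=\lfloor L/2\rfloor$.

For $A=\{\mathbb X\}$ we have $Q_\mu=0$. Now let $A=\{\mathbb X\}\cup\omega$, where $\omega$ is one of these orbits. Take $a\in\omega$ and $X$ with $|a\cap X|=\max(0,m-k)$. Then $a\in A(X)$. Its deviation is $m/k$ if $m\le k$ and $(L-m)/l$ otherwise, and both are at least $1/2$. Hence $Q_\mu>0$. So on the input $\{\mathbb X\}$ the procedure must query every such orbit. The theorem is proved.

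In contrast, a small number of terms in (2) does not make that formula easy to evaluate.

**Theorem 4.** *Given generators of $G$, an algorithm $a$, and $l,\varepsilon$, it is #P-hard under Turing reductions to compute $Q_\mu(\varepsilon,A)$ for the single orbit $A=Ga$.*

**Proof.** Take a graph $(V,E)$ with $n$ edges and put $\mathbb X=E\times\{0,1\}$. For each vertex, take the permutation exchanging $(e,0)$ and $(e,1)$ for all edges $e$ at that vertex. Let these generate $G$, and let $a=E\times\{0\}$. The algorithms correspond to the cuts of the graph, and each has $n$ errors.

For $1\le l\le n$ and $\varepsilon=n/k$, an algorithm is overtrained exactly when it has no learning errors. So $C_L^lQ_\mu$ counts the samples $X$ disjoint from some algorithm. Such an $X$ contains one object for each edge of a set $I\subseteq E$ of size $l$. For fixed $I$, these samples correspond to the restrictions of cuts to $I$. There are $2^{r(I)}$ such restrictions, where $r(I)$ is $|V|$ minus the number of components of $(V,I)$.

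Summing over $l$ and adding one gives

$$\sum_{I\subseteq E}2^{r(I)}=2^{r(E)}\,\mathrm T(3/2,\,2),$$

where $\mathrm T$ is the Tutte polynomial. Its evaluation is #P-hard at every rational point $(x,y)$ with $(x-1)(y-1)\ne1$ other than $(1,1)$, $(-1,-1)$, $(0,-1)$, and $(-1,0)$ [20]. The theorem is proved.

### 4.2. The Width

Under the exponential time hypothesis, no procedure decides whether an $n$-vertex graph has a clique of size $q$ in time $f(q)n^{o(q)}$, for any computable $f$ [21].

**Theorem 5.** *Under this hypothesis, the task of Theorem 2(i) cannot be solved in time $f(w)(L+b)^{o(w)}$ for any computable $f$, even for schemes with one-object blocks and $|A|=O(L)$.*

**Proof.** Take a graph on $\{1,\dots,n\}$ with at least one edge, and let $3\le q\le n$.

*Step 1: equations.* Introduce a Boolean variable $\xi_{P,u,v,t}$ for each pair $P=\{i<j\}\subseteq\{1,\dots,q\}$, each ordered pair $(u,v)$ of adjacent vertices, and each $t=1,\dots,n$. Put

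$$\sigma_{P,i}=\sum_{u,v}\sum_{t\le u}\xi_{P,u,v,t},\qquad\sigma_{P,j}=\sum_{u,v}\sum_{t\le v}\xi_{P,u,v,t}.$$

Impose three kinds of equations:

$$\xi_{P,u,v,t}=\xi_{P,u,v,t+1}\quad(t<n),\qquad\sum_{u,v}\xi_{P,u,v,1}=1,\qquad\sigma_{P,i}=\sigma_{P',i}.$$

In the third, $P$ and $P'$ are lexicographically consecutive among the pairs containing $i$. The first two kinds select an ordered edge $(\sigma_{P,i},\sigma_{P,j})$ for each $P$. The third says that all pairs containing $i$ assign it the same vertex. Hence the system is solvable exactly when there is a clique of size $q$.

A *literal* is a variable $\xi$ or its negation $1-\xi$. Each equation is equivalent to two *conditions* $(S,c)$ of the form "at least $c$ literals of $S$ are true," with $1\le c\le|S|$. Add the condition $(\{\xi,1-\xi\},1)$ for each variable, and discard repetitions. Let $k\le n^5$ be the number of variables. Each variable occurs in $O(1)$ conditions.

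*Step 2: algorithms.* The objects are the $2k$ literals and, for each condition, a private set $H_{S,c}$ of $|S|-c$ objects. Add between $1$ and $k$ further objects so that $l=L-k$ is congruent to $1$ modulo $k$. Then $l>k$ and $L=O(k)$. Let $A$ consist of the set $a_0$ of all literals and the algorithms

$$a_{S,c}=(a_0\setminus S)\cup H_{S,c}.$$

These are distinct, and only $a_0$ has $2k$ errors, since $|a_{S,c}|=2k-c$. If $\bar X\subseteq a_0$, then

$$|a_{S,c}\cap X|-|a_0\cap X|=|S\cap\bar X|-c .$$

So in this case $a_0\in A(X)$ exactly when $|S\cap\bar X|\ge c$ for all conditions. As $|\bar X|=k$, this means that $\bar X$ contains one literal of each variable and is a solution of the system.

Put $\varepsilon=1-k/l$. An algorithm with $e$ control errors and $s$ learning errors has deviation exactly $\varepsilon$ if and only if $(k-e)l=(k-s)k$. Since $k$ and $l$ are coprime and $\varepsilon>0$, this forces $e=s=k$. The algorithm is then $a_0$, and $\bar X\subseteq a_0$. Consequently

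$$Q_\mu(\varepsilon,A)-Q_\mu\Bigl(\varepsilon+\frac1{kl},A\Bigr)$$

is at least $4^{-L}$ if the clique exists and is zero otherwise. Precision $b=2L+3$ distinguishes these cases.

*Step 3: the scheme.* Order the variables lexicographically by $(P,u,v,t)$. For each variable in turn, list its two literals and then the private objects of the conditions in which it is the last variable. List the additional objects at the end.

Say that a condition *spans* the variables from its first to its last. A variable is spanned by its own added condition and by the conditions coming from at most two equations of the first kind, one of the second, and $2q$ of the third. Hence any initial segment $U$ of the list splits at most $4q+7$ of the sets $S\cup H_{S,c}$.

Add the objects one at a time. At the segment $U$, keep $\{a_0\cap U\}$, one set $\{a_{S,c}\cap U\}$ for each split condition, and one set containing $a_{S,c}\cap U$ for all conditions with $S\cup H_{S,c}\subseteq U$. A condition not yet begun has $a_{S,c}\cap U=a_0\cap U$, and distinct completed conditions have distinct restrictions. Thus each step has the form (5), and the width is at most $4q+9$.

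The supposed procedure would therefore decide the clique problem in time $f(4q+9)\,n^{o(q)}$. The theorem is proved.

### 4.3. The Length of the Exact Answer

Theorem 2(i) gives any desired number of bits rather than a fraction. For exponentially large sets this is unavoidable.

**Theorem 6.** *For all large odd $L$ there are $l$, $\varepsilon$, and a set $A$ with a scheme of width $3$ and size $2L$ such that the reduced denominator of $Q_\mu(\varepsilon,A)$ has $\Omega(2^{L/2}/L)$ bits.*

**Proof.** Let $L=2n+1$, with objects $x_1,\dots,x_n,x'_1,\dots,x'_{n+1}$. Let $A$ consist of $\varnothing$, the set $a^*$ of all primed objects, and all sets $\{x_i\}\cup S$ with $S\subseteq\{x'_1,\dots,x'_{i-1}\}$.

Add the objects in the order $x'_{n+1},x'_n,x_n,\dots,x'_1,x_1$. At an initial segment $U$, keep $\{\varnothing\}$, $\{a^*\cap U\}$, and the set $F$ of restrictions to $U$ of the algorithms containing an unprimed object of $U$. A new primed object extends each member of $F$ in both ways. A new object $x_i$ adds the member $\{x_i\}$. This is a scheme of width $3$.

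Take $0\le j<n$, $k=n+1+j$, and $\varepsilon=(n+1)/k$. Since $\varnothing\in A$, the set $A(X)$ consists of the algorithms contained in $\bar X$, and only $a^*$ can be overtrained. Hence

$$C_L^lQ_\mu=\sum_{I\subseteq\{1,\dots,n\},\ |I|=j}\ \frac1{2+\sum_{i\in I}2^{i-1}} .$$

The denominators are distinct and at most $2^n+1$. By Chebyshev's bound, the interval $(2^{n-1},2^n]$ contains $\Omega(2^n/n)$ primes. Each is a denominator for some $j<n$, so one value of $j$ receives $\Omega(2^n/n^2)$ of them. Each such prime divides exactly one denominator of the sum, and therefore divides the reduced denominator of $Q_\mu$. Their product has $\Omega(2^n/n)$ bits. The theorem is proved.

## 5. CONCLUSIONS

For any group of symmetries, the overtraining probability is given by formulas (3) and (4). Their cost is linear in the number of orbits of subsamples, up to a polynomial factor. For sets given by a membership test this is optimal for every group, again up to a polynomial factor. The same linear dependence holds for sets assembled from symmetric blocks with bounded width, to any number of significant bits. The exponent must grow linearly with the width unless the exponential time hypothesis fails. The result of [3] on bundles of equal monotonic chains extends to an exact polynomial procedure for all sets of dimension one and their products.

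Theorem 2 takes the scheme as given. We constructed schemes for the families of Section 3, but we do not know how to find a narrow scheme from an arbitrary error matrix. The degrees of the polynomial factors have not been optimized.
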